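# Face Flats and Short Formulas for Normal Cones to a Finite Union of Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many terms an exact formula for normal cones to a finite union of polyhedra in $\mathbb R^n$ must have when $n$ is fixed. The stratification formula of Adam, Červinka and Pištěk writes the graph of the limiting normal cone mapping as a union of products of a set and a convex cone. It may need order $f^n$ terms, where $f$ is the total number of faces of the polyhedra. We replace the strata by the affine hulls of these faces and admit nonconvex first factors. The resulting formula holds for every such union and has $O(f^{\lfloor (n-1)/2\rfloor})$ terms for $n\ge3$. For $n\ge 4$, the limiting normal cone at a point is a union of $O(f^{\lfloor n/2\rfloor-1})$ convex cones. Both orders are optimal in the worst case. With respect to the number of defining inequalities, we determine the optimal exponent for the graph to within two for $n\ge41$. It equals $(\sqrt n-1)^2$ whenever $n\ge49$ is a perfect square.

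**Keywords** Union of polyhedral sets · Fréchet normal cone · Limiting normal cone · Face flat · Combinatorial complexity

**Mathematics Subject Classifications (2020)** 49J53 · 90C31 · 52B05 · 52C35

## 1 Introduction

Optimality conditions and stability criteria for problems with nonconvex constraints are commonly expressed through the Fréchet and limiting normal cones [12]. For complementarity, vanishing and other disjunctive constraints, the limiting normal cone is a finite union of convex cones, and each of them gives a separate case to be examined. It is therefore useful to have formulas that are both exact and short.

We consider a set

$$\Gamma=\bigcup_{r=1}^R\Omega_r\subset\mathbb R^n,\tag{1}$$

where each $\Omega_r$ is a nonempty convex polyhedron given by $m_r\ge1$ linear inequalities. Let $f_r$ be the number of nonempty faces of $\Omega_r$, including $\Omega_r$ itself. We measure the size of (1) by $m=\sum_r m_r$ or by $f=\sum_r f_r$.

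Several exact formulas are available. Dontchev and Rockafellar [6] treated the graph of the normal cone mapping to a single polyhedron, and Henrion and Outrata [8] computed the limiting normal cone to a general union at a given point. Adam, Červinka and Pištěk [1, Theorem 2] generalized the latter result by proving

$$\operatorname{gph}\mathrm N_\Gamma=\bigcup_{s=1}^S\operatorname{cl}\Gamma_s\times\hat{\mathrm N}_\Gamma(\Gamma_s)\tag{2}$$

for every normally admissible stratification $\{\Gamma_s\}$ of $\Gamma$. Later calculus rules, such as those in [5], reduce nonlinear disjunctive systems to normal cones of a set of the form (1). When the dimension is part of the input, related stationarity tests are NP-hard [14]. We are not aware of earlier results on the least possible number of terms in fixed dimension.

Even with the best stratification, (2) may have order $f^n$ and order $m^n$ terms. We derive a shorter formula, with no general position assumption or constraint qualification, and prove lower bounds that apply to every formula of this kind. In the following summary, a term is a Cartesian product in the case of a graph, and a convex set in the case of a single cone.

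| Object | Terms in our formula | Terms needed in the worst case |
|---|---|---|
| $\operatorname{gph}\mathrm N_\Gamma$, $n\ge3$ | $O(f^{\lfloor (n-1)/2\rfloor})$ | $\ge\kappa f^{\lfloor (n-1)/2\rfloor}$ |
| $\mathrm N_\Gamma(\bar x)$, $n\ge4$ | $O(f^{\lfloor n/2\rfloor-1})$ | $\ge\kappa f^{\lfloor n/2\rfloor-1}$ |
| $\operatorname{gph}\hat{\mathrm N}_\Gamma$, $n\ge3$ | $O(f^{\lceil n/2\rceil})$ | $\ge\kappa f^{\lceil n/2\rceil-1}$ |
| $\operatorname{gph}\mathrm N_\Gamma$, $n\ge41$ | $O(m^{n-2\lfloor\sqrt n\rfloor+1})$ | $\ge\kappa (m/\log m)^{n-2\lceil\sqrt n\rceil+1}$ |

Here and below $n\ge2$ is fixed, and $\kappa>0$ and all implied constants depend only on $n$. The bounds concern the number of terms, not the time needed to find them. The first factors in our formula are explicit but generally nonconvex, which is unavoidable by Remark 2.

Section 2 contains the formulas and the upper bounds, and Section 3 compares them with earlier work. In Section 4 we study constraints that switch between cones and obtain the lower bounds. Two counting lemmas are placed in the appendix.

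We write $\operatorname{cl}$, $\operatorname{int}$, $\operatorname{aff}$ and $\operatorname{con}$ for the closure, interior, affine hull and convex conic hull, and $K^*$ for the negative polar of a cone $K$. For an affine subspace $L$ we put $L^\perp=(L-L)^\perp$. The Fréchet normal cone $\hat{\mathrm N}_\Gamma(x)$ at $x\in\Gamma$ is the polar of the tangent cone $\mathrm T_\Gamma(x)$. The limiting normal cone is given by $\operatorname{gph}\mathrm N_\Gamma=\operatorname{cl}\operatorname{gph}\hat{\mathrm N}_\Gamma$. With $A(x):=\{r\mid x\in\Omega_r\}$, the definition gives

$$\hat{\mathrm N}_\Gamma(x)=\bigcap_{r\in A(x)}\mathrm N_{\Omega_r}(x),\qquad x\in\Gamma.\tag{3}$$

We use two standard consequences of the Upper Bound Theorem [11]. A polyhedron in $\mathbb R^n$ given by $p\ge 1$ inequalities has $O(p^{\lfloor n/2\rfloor})$ faces. A cone of dimension $c\ge1$ with $p$ generators has $O(p^{\lfloor (c-1)/2\rfloor})$ facets.

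## 2 Main result

We first introduce the objects that replace the strata. Then we prove a density lemma and derive the formulas. Finally, we count their terms.

**Definition 1** A *product representation of length $N$* of a set $G\subset\mathbb R^n\times\mathbb R^n$ is an equality $G=\bigcup_{j=1}^N X_j\times K_j$ with arbitrary sets $X_j,K_j\subset\mathbb R^n$.

**Definition 2** A *face flat* of (1) is the affine hull of a nonempty face of some $\Omega_r$. The set of all face flats is denoted by $\mathcal L$. For $L\in\mathcal L$ we put

$$I(L):=\{r\mid \Omega_r\cap L\neq\emptyset\},\qquad \tilde I(L):=\{r\mid L\text{ is the affine hull of a face of }\Omega_r\}.$$

For $r\in I(L)$, the cone

$$K_r(L):=\mathrm N_{\Omega_r}(x)\cap L^\perp,\qquad x\in\Omega_r\cap L,\tag{4}$$

does not depend on $x$, because $\langle v,\cdot\rangle$ is constant on $L$ for $v\in L^\perp$. If $r\in\tilde I(L)$, then $\Omega_r\cap L$ is the face in question, and $K_r(L)$ is the whole normal cone to $\Omega_r$ on the relative interior of this face.

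For $v\in L^\perp$ put $B(L,v):=\{r\in I(L)\mid v\in K_r(L)\}$. By (3), all $x\in\Gamma\cap L$ and $v\in L^\perp$ satisfy

$$v\in\hat{\mathrm N}_\Gamma(x)\iff A(x)\subset B(L,v).\tag{5}$$

To describe this relation, it suffices to list the possible values of either side of the inclusion.

**Definition 3** The *primal* and *dual lists* of $L\in\mathcal L$ are

$$\mathcal A(L):=\{A(x)\mid x\in L\},\qquad \mathcal B(L):=\{B(L,v)\mid v\in L^\perp\}.$$

The *reduced lists* are

$$\tilde{\mathcal A}(L):=\{A(x)\cap\tilde I(L)\mid x\in L\},\qquad \tilde{\mathcal B}(L):=\{B(L,v)\cap\tilde I(L)\mid v\in L^\perp\}.$$

With an index set $B\subset I(L)$ we associate a set and a convex polyhedral cone,

$$X(L,B):=(\Gamma\cap L)\setminus\bigcup_{r\notin B}\Omega_r,\qquad K(L,B):=L^\perp\cap\bigcap_{r\in B}K_r(L).\tag{6}$$

The next lemma is the reason why the reduced lists suffice for the limiting normal cone.

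**Lemma 1** *The pairs $(x,v)\in\operatorname{gph}\hat{\mathrm N}_\Gamma$ for which some $L\in\mathcal L$ satisfies*

$$x\in L,\qquad v\in L^\perp,\qquad A(x)\subset\tilde I(L)$$

*are dense in $\operatorname{gph}\mathrm N_\Gamma$.*

*Proof* It suffices to approximate a pair $(\bar x,\bar v)\in\operatorname{gph}\hat{\mathrm N}_\Gamma$. Choose $t>0$ with $2t\|\bar v\|<\operatorname{dist}(\bar x,\Omega_r)$ for all $r\notin A(\bar x)$. By (3), $\bar x$ is the unique nearest point of $\Gamma$ to $\bar z:=\bar x+t\bar v$.

Let $\pi_L$ be the orthogonal projection onto $L$. For $L\ne L'$ the affine maps $\pi_L$ and $\pi_{L'}$ have different ranges, so they agree only on a nowhere dense set. Hence there are $z_\nu\to\bar z$ such that, for each $\nu$, the points $\pi_L(z_\nu)$, $L\in\mathcal L$, are pairwise distinct. Let $x_\nu$ be a nearest point of $\Gamma$ to $z_\nu$, and put $v_\nu:=(z_\nu-x_\nu)/t$. The sequence $(x_\nu)$ is bounded and its cluster points are nearest points to $\bar z$. Thus $(x_\nu,v_\nu)\to(\bar x,\bar v)$.

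For $r\in A(x_\nu)$, the point $x_\nu$ is the projection of $z_\nu$ onto $\Omega_r$, so $v_\nu\in\mathrm N_{\Omega_r}(x_\nu)$. In particular $v_\nu\in\hat{\mathrm N}_\Gamma(x_\nu)$. Let $L_r$ be the affine hull of the face of $\Omega_r$ that has $x_\nu$ in its relative interior. Then $v_\nu\in L_r^\perp$, and so $x_\nu=\pi_{L_r}(z_\nu)$. By the choice of $z_\nu$, all the flats $L_r$, $r\in A(x_\nu)$, coincide. This common flat has the required properties. □

**Theorem 1** *Let $\Gamma$ be given by (1). Independently for each $L\in\mathcal L$, let $\mathcal P(L)$ be either $\mathcal A(L)$ or $\mathcal B(L)$, and let $\tilde{\mathcal P}(L)$ be either $\tilde{\mathcal A}(L)$ or $\tilde{\mathcal B}(L)$. Then*

$$\operatorname{gph}\hat{\mathrm N}_\Gamma=\bigcup_{L\in\mathcal L}\ \bigcup_{B\in\mathcal P(L)}X(L,B)\times K(L,B),\tag{7}$$

$$\operatorname{gph}\mathrm N_\Gamma=\bigcup_{L\in\mathcal L}\ \bigcup_{B\in\tilde{\mathcal P}(L)}\operatorname{cl}X(L,B)\times K(L,B).\tag{8}$$

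*Proof* A pair $(x,v)$ lies in $X(L,B)\times K(L,B)$ exactly when $x\in\Gamma\cap L$, $v\in L^\perp$ and $A(x)\subset B\subset B(L,v)$. By (5), every such product lies in $\operatorname{gph}\hat{\mathrm N}_\Gamma$. This proves "$\supset$" in (7) and, after taking closures, in (8).

Let $(x,v)\in\operatorname{gph}\hat{\mathrm N}_\Gamma$. Choose any $r\in A(x)$, and let $L$ be the affine hull of the face of $\Omega_r$ that has $x$ in its relative interior. Then $v\in L^\perp$. By (5), both $B=A(x)$ and $B=B(L,v)$ give a product containing $(x,v)$. This proves (7).

If $(x,v)$ and $L$ are as in Lemma 1, the same is true of $B=A(x)\cap\tilde I(L)=A(x)$ and of $B=B(L,v)\cap\tilde I(L)$. Hence the right-hand side of (8) contains a dense subset of $\operatorname{gph}\mathrm N_\Gamma$. Since it is closed, (8) follows. □

*Remark 1* Suppose that $\tilde I(L)=\{r\}$ and put $F=\Omega_r\cap L$. Then $L$ contributes to (8) only the term $\operatorname{cl}\big(F\setminus\bigcup_{r'\ne r}\Omega_{r'}\big)\times K_r(L)$, however intricately the other polyhedra cut $F$.

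We now come to the main result.

**Theorem 2** *In Theorem 1, choose the shorter of the two available lists in every case. Then:*

1. *Formula (7) has $O(f^{\lceil n/2\rceil})$ terms.*
2. *Formula (8) has $O(f^{\max\{1,\lfloor (n-1)/2\rfloor\}})$ terms.*
3. *If $n\ge16$, formula (8) has $O(m^{e})$ terms, where $e=\max\{n-2\lfloor\sqrt n\rfloor+1,\ \lfloor 3n/4\rfloor\}$. For $n\ge41$ we have $e=n-2\lfloor\sqrt n\rfloor+1$.*

*Proof* It suffices to count the terms that come from flats of one dimension $k$. Put $c=n-k$. All sums over $L$ below run over the face flats of dimension $k$.

*Part 1.* Each $\Omega_r$ can be described by at most $f_r+2n$ inequalities. Each of its tangent cones has a generating set of at most $f_r+2n$ vectors, so each $K_r(L)$ is described in $L^\perp$ by at most that many inequalities. Lemma A1 gives $|\mathcal A(L)|=O(f^k)$ and $|\mathcal B(L)|=O(f^{\max\{0,c-1\}})$. The smaller exponent is at most $\lfloor (n-1)/2\rfloor=\lceil n/2\rceil-1$, and $|\mathcal L|\le f$.

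*Part 2.* For $r\in\tilde I(L)$, the face $F=\Omega_r\cap L$ is described in $L$ by one affine inequality for each facet $G$ of $F$. Label this inequality by $(r,G)$. Let $\iota_j(L)$ be the number of sets of $j$ such inequalities whose linear parts are linearly independent.

We have $\sum_L\iota_0(L)\le f$ and $\sum_L\iota_1(L)\le f^2$. If $k=1$, the latter sum is at most $2f$. An independent set of size $j\ge2$ contains two labels whose faces $G,G'$ span different hyperplanes of $L$, so that $L=\operatorname{aff}(G\cup G')$. Thus the labels determine $L$, and $\sum_L\iota_j(L)\le f^j$. Lemma A1(a) yields

$$\sum_L|\tilde{\mathcal A}(L)|=O(f^{\max\{1,k\}}).\tag{9}$$

Dually, $K_r(L)$ is described in $L^\perp$ by one inequality $\langle u_G,v\rangle\le0$ for each $(k+1)$-dimensional face $G\supset F$ of $\Omega_r$. Here $u_G\in L^\perp$ and $\operatorname{aff}G=L+\mathbb Ru_G$. If $u_G$ and $u_{G'}$ are independent, then $L=\operatorname{aff}G\cap\operatorname{aff}G'$. Summed over $L$, there are therefore at most $f^j$ independent sets of size $j\ge2$. There are at most $f^2$ of size one, and at most $2f$ if $c=2$, since a planar cone has at most two facets. Lemma A1(b) yields

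$$\sum_L|\tilde{\mathcal B}(L)|=O(f^{\max\{1,c-1\}}),\tag{10}$$

the case $c=0$ being trivial. As $\min\{k,c-1\}\le\lfloor (n-1)/2\rfloor$, part 2 follows.

*Part 3.* The affine hull of a face of codimension $c$ is obtained by turning $c$ defining inequalities into equations. Together with the Upper Bound Theorem, this shows that $\Omega_r$ has $O(m_r^\gamma)$ such faces, where $\gamma=\min\{c,\lfloor n/2\rfloor\}$. For an integer $1\le t\le n$, count the tuples $(L,r_1,\dots,r_t)$ with all $r_i\in\tilde I(L)$. This gives

$$\sum_L|\tilde I(L)|^t=O\Big(\sum_{r_1,\dots,r_t}\min_i m_{r_i}^\gamma\Big)=O\Big(\Big(\sum_r m_r^{\gamma/t}\Big)^t\Big)=O(m^{\max\{t,\gamma\}}).\tag{11}$$

Put $h=\lfloor\sqrt n\rfloor-1\ge3$. Then $h^2\le n-2h-1=n-2\lfloor\sqrt n\rfloor+1\le e$.

Suppose first that $c\ge2h+1$. By Lemma A2, $|\tilde{\mathcal A}(L)|=O(m^{\lfloor k/2\rfloor}|\tilde I(L)|^{\lceil k/2\rceil})$. Apply (11) with $t=\lceil k/2\rceil$, or with $t=1$ if $k=0$, to obtain

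$$\sum_L|\tilde{\mathcal A}(L)|=O(m^{\max\{k,\lfloor k/2\rfloor+\gamma\}}).$$

Here $k\le n-2h-1$. Moreover $\gamma\le c/2+n/4$, so the integer $\lfloor k/2\rfloor+\gamma$ is at most $3n/4$. The exponent is thus at most $e$.

Suppose now that $c\le2h$. Put

$$p(L):=\sum_{r\in\tilde I(L)}\big(1+\text{number of facets of }K_r(L)\big).$$

Each of these cones has dimension $c$ and at most $m_r$ generators. Hence $p(L)=O(m^{h-1})$.

The facets correspond to the pairs of faces $F\subset G$ from part 2. Such a pair is determined by $c$ inequalities of $\Omega_r$, namely $c-1$ for $\operatorname{aff}G$ and one more for $\operatorname{aff}F$. Hence $\sum_Lp(L)=O(m^{2h})$, and so

$$\sum_Lp(L)^{2h-2}=O(m^{(h-1)(2h-3)+2h}).$$

Lemma A2 for cones gives $|\tilde{\mathcal B}(L)|=O(p(L)^{h-1}|\tilde I(L)|^h)$. By the Cauchy–Schwarz inequality and (11) with $t=2h\ge\gamma$,

$$\sum_L|\tilde{\mathcal B}(L)|=O\Big(\Big(\sum_Lp(L)^{2h-2}\Big)^{1/2}\Big(\sum_L|\tilde I(L)|^{2h}\Big)^{1/2}\Big)=O(m^{h^2-(h-3)/2}).$$

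This exponent is at most $h^2\le e$.

The last assertion is equivalent to $\lceil n/4\rceil\ge2\lfloor\sqrt n\rfloor-1$. This is immediate for $41\le n\le48$ and for $49\le n\le63$. For $n\ge64$ it follows from $n/4\ge2\sqrt n$. □

At a single point, homogeneity saves one dimension in the primal count.

**Corollary 1** *Let $\bar x\in\Gamma$. Form the face flats, the shorter reduced lists and the sets (6) for the union $\Delta=\bigcup_{r\in A(\bar x)}\mathrm T_{\Omega_r}(\bar x)$. Then*

$$\mathrm N_\Gamma(\bar x)=\bigcup\big\{K(L,B)\ \big|\ L\in\mathcal L,\ B\in\tilde{\mathcal P}(L),\ X(L,B)\ne\emptyset\big\},\tag{12}$$

*and this union has $O(f^{\max\{1,\lfloor n/2\rfloor-1\}})$ terms. Moreover, $\mathrm N_\Gamma(\bar x)$ is a union of the same number of Fréchet normal cones to $\Gamma$, taken at points arbitrarily close to $\bar x$.*

*Proof* The sets $\Gamma-\bar x$ and $\Delta$ coincide near the origin, and the tangent cones have at most $f$ faces in total. Each $X(L,B)$ is invariant under positive scaling, so its closure contains the origin whenever it is nonempty. Thus (8) gives (12).

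The inequalities used for (9) are now homogeneous, so Lemma A1(b) applies to them. Since a two-dimensional cone has at most two facets, the exponent in (9) drops to $\max\{1,k-1\}$. Together with (10) and $\min\{k-1,c-1\}\le\lfloor n/2\rfloor-1$, this proves the bound.

Finally, for small $x\in X(L,B)$ we have $K(L,B)\subset\hat{\mathrm N}_\Delta(x)=\hat{\mathrm N}_\Gamma(\bar x+x)$. By scaling, $\hat{\mathrm N}_\Delta(x)\subset\mathrm N_\Delta(0)=\mathrm N_\Gamma(\bar x)$. □

In particular, a number of terms linear in $f$ suffices for $\operatorname{gph}\mathrm N_\Gamma$ if $n\le4$, and for $\mathrm N_\Gamma(\bar x)$ if $n\le5$. The Fréchet graph can be more complicated.

*Example 1* Let $\Gamma\subset\mathbb R^3$ consist of the lines $\{(i,t,it)\mid t\in\mathbb R\}$ and $\{(t,j,tj)\mid t\in\mathbb R\}$, where $i,j=1,\dots,q$. Then $f=2q$ and $\hat{\mathrm N}_\Gamma(i,j,ij)=\mathbb R(j,i,-1)$. No product inside $\operatorname{gph}\hat{\mathrm N}_\Gamma$ contains two of the $q^2$ pairs $((i,j,ij),(j,i,-1))$. So part 1 of Theorem 2 is sharp for $n=3$, and passing to $\Gamma\times\mathbb R$ shows the same for $n=4$. In contrast, (8) has only $2q$ terms.

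*Remark 2* With convex first factors, order $f^n$ terms cannot be avoided. Let $\Gamma$ be the union of the slabs $\{2j\le x_i\le2j+1\}$, where $i=1,\dots,n$ and $j=1,\dots,q$, so that $f=3nq$. The first unit vector is normal to $\Gamma$ at each point

$$(2a_1+1,\ 2a_2+\tfrac32,\dots,\ 2a_n+\tfrac32),\qquad a\in\{1,\dots,q-1\}^n.$$

The segment between any two of these points meets $\operatorname{int}\Gamma$. Hence $\operatorname{gph}\mathrm N_\Gamma$ is not a union of fewer than $(q-1)^n$ convex sets.

## 3 Relation to known results

We first compare (8) with the stratification formula, and then identify the earlier ideas used in our proofs.

### 3.1 Relation to normally admissible stratifications

A normally admissible stratification of $\Gamma$ is a finite partition into nonempty relatively open convex sets $\Gamma_s$ with polyhedral closures, such that $\Gamma_s\cap\operatorname{cl}\Gamma_i\neq\emptyset$ implies $\Gamma_s\subset\operatorname{cl}\Gamma_i$.

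**Proposition 1** ([1], Theorems 1 and 2 and the proof of the latter) *For every normally admissible stratification, $\mathrm T_\Gamma$ and $\hat{\mathrm N}_\Gamma$ are constant on each stratum, and (2) holds.*

According to [1, Section 3.2], the formula of [8] corresponds to the stratification induced by all defining hyperplanes. Corollary 1 shows that, for any stratification, only $O(f^{\max\{1,\lfloor n/2\rfloor-1\}})$ of the strata adjacent to $\bar x$ are needed to obtain $\mathrm N_\Gamma(\bar x)$. For the graph, we give two examples.

*Example 2* Let $\Gamma$ be the union of the hyperplanes $\{x_i=j\}$, where $i=1,\dots,n$ and $j=1,\dots,q$. Then $f=nq$ and $m=2nq$. The tangent cone equals the union of all coordinate hyperplanes exactly at the $q^n$ grid points. By Proposition 1 and convexity, each grid point is a stratum. Thus (2) always has at least $q^n$ terms, while (8) has $nq$.

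The next example shows that the gain cannot, in general, be obtained by deleting redundant terms of (2) and merging terms with equal cones.

*Example 3* Let $n\ge6$ and $k=n-3$. Take pairwise nonparallel unit vectors $u_1,\dots,u_k\in\mathbb R^2$ and a small $\varepsilon\in(0,1/q)$. Put

$$K_{ij}=\{(w_0,w)\in\mathbb R\times\mathbb R^2\mid |\langle u_i,w\rangle-\varepsilon jw_0|\le w_0\},$$

$$\Gamma=\bigcup_{i=1}^k\bigcup_{j=1}^q\{x\in\mathbb R^k\mid j-1\le x_i\le j\}\times K_{ij}^*.$$

Then $f=O(q)$. For $a\in\{1,\dots,q\}^k$ let $x^a_i=a_i-\frac12$ and $K^a=\bigcap_iK_{ia_i}$. For small $\varepsilon$, all $2k$ inequalities of $K^a$ define facets, so the cones $K^a$ are distinct.

The vector $\omega=(1,0,0)$ is interior to every $K_{ij}$. Hence $(0,\omega)$ is a Fréchet normal exactly at the points of $\Gamma$ of the form $(x,0)$. At such points near $(x^a,0)$, the Fréchet normal cone is $\{0\}\times K^a$. Any term of (2) containing $((x^a,0),(0,\omega))$ therefore has this cone as its second factor. So every subunion of (2) that gives the whole graph uses at least $q^{n-3}$ distinct cones.

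On the other hand, all face flats have codimension at most four, and those of codimension four satisfy $|\tilde I(L)|\le2$. By (10), formula (8) has $O(q^2)$ terms.

### 3.2 Relation to results on dimension and arrangements

Drusvyatskiy, Ioffe and Lewis [7] proved that the limiting subdifferential graph of a lower semicontinuous semialgebraic function on $\mathbb R^n$ has local dimension $n$ at each of its points. The principle that lower-dimensional parts of the graph may be discarded is theirs. Lemma 1 is an elementary polyhedral form of it, which also locates the remaining parts on the face flats.

Lemma A2 is due to Aronov et al. [3], whose proof follows Seidel [13]. Lemma A1 is the usual deletion–restriction count for hyperplane arrangements. Lower bounds by pairs that cannot share a product are known in communication complexity as fooling sets [10].

Lemma 3 below adapts the reflection constructions of Ben-Tal and Nemirovski [4] and of Kaibel and Pashkovich [9] to a parabola. Planar projections of the corresponding size were constructed by Amenta and Ziegler [2].

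## 4 Application to switched cone constraints

We now consider constraints in which the position of $x\in\mathbb R^k$ selects the cones available to $y\in\mathbb R^c$:

$$\Gamma=\bigcup_{r=1}^RP_r\times K_r^*.\tag{13}$$

Here the $P_r\subset\mathbb R^k$ are polyhedra and the $K_r\subset\mathbb R^c$ are polyhedral cones. This class provides the lower bounds announced in the introduction.

### 4.1 Theoretical background

**Lemma 2** *Let $\Gamma$ be given by (13), and let $w\in\mathbb R^c$ lie on the boundary of no $K_r$. Then $(0,w)\in\mathrm N_\Gamma(\bar x,0)$ if and only if every neighborhood of $\bar x$ contains a point $x\in\bigcup_rP_r$ such that $w\in K_r$ whenever $x\in P_r$.*

*Proof* For such a point $x$, formula (3) gives $(0,w)\in\hat{\mathrm N}_\Gamma(x,0)$. This proves sufficiency.

Conversely, let $(\xi_\nu,w_\nu)\in\hat{\mathrm N}_\Gamma(x_\nu,y_\nu)$ with $(x_\nu,y_\nu)\to(\bar x,0)$ and $w_\nu\to w$. Every active index $r$ satisfies $w_\nu\in K_r$ and $\langle w_\nu,y_\nu\rangle=0$. For large $\nu$, the inclusion $w_\nu\in K_r$ implies that both $w$ and $w_\nu$ lie in $\operatorname{int}K_r$. Since $y_\nu\in K_r^*$, this forces $y_\nu=0$. The active indices are then exactly those with $x_\nu\in P_r$, so $x_\nu$ has the required property. □

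To obtain a bound in terms of $m$, we need cones that have few inequalities but can recognize a binary digit far behind the binary point. The next lemma supplies them. We identify $\mathbb R^{2h}$ with the set of $h$-tuples $\psi=(\psi_1,\dots,\psi_h)$ of monic quadratic polynomials in one variable.

**Lemma 3** *For integers $h\ge1$ and $s\ge2$, there is a polytope $Q(h,s)\subset\mathbb R^{2h}$, given by $h(s+5)$ inequalities, such that*

$$\min_{\psi\in Q(h,s)}\psi_h(\theta)=\operatorname{dist}(\theta,\mathbb Z)^2\qquad\text{for all }\theta\in[0,s^h/2].$$

*Proof* Put $\delta(\theta)=\operatorname{dist}(\theta,\mathbb Z)$, $N_i=s^i/2$ and $\psi_0(\theta)=\theta^2$. For $i=0,\dots,h-1$ and $j=0,\dots,s$, impose

$$\psi_{i+1}(jN_i)\ge\begin{cases}\psi_i(0)&\text{if $j$ is even},\\ \psi_i(N_i)&\text{if $j$ is odd}.\end{cases}\tag{14}$$

These are $h(s+1)$ affine inequalities in the coefficients.

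We claim that they imply $\psi_i\ge\delta^2$ on $[0,N_i]$. This is clear for $i=0$. Assume it for $i$, and consider an interval $[jN_i,(j+1)N_i]$ with $0\le j<s$. On this interval, $\sigma(\theta):=\operatorname{dist}(\theta,2N_i\mathbb Z)$ is affine with slope $\pm1$ and takes values in $[0,N_i]$. Also $\delta\circ\sigma=\delta$, because $2N_i$ is an integer. The difference $\psi_{i+1}-\psi_i\circ\sigma$ of two monic quadratics is affine, and by (14) it is nonnegative at both endpoints. Hence $\psi_{i+1}\ge\psi_i\circ\sigma\ge\delta^2$ on the interval, which proves the claim.

Given an integer $u$, put $u_h=u$ and $u_i=\operatorname{dist}(u_{i+1},2N_i\mathbb Z)$ for $i=h-1,\dots,0$. All $u_i$ are integers, and $u_0=0$. We have $|jN_i-u_{i+1}|\ge u_i$ for even $j$, and $|jN_i-u_{i+1}|\ge N_i-u_i\ge0$ for odd $j$. So the polynomials $\psi_i(\theta)=(\theta-u_i)^2$ satisfy (14).

Add to (14) the $4h$ inequalities of a box containing these tuples for $u=0,\dots,s^h$. On the resulting polytope, the bound $\psi_h(\theta)\ge\delta(\theta)^2$ is attained by taking for $u$ an integer nearest to $\theta$. □

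### 4.2 Worst-case examples

**Theorem 3** *For every $n\ge2$ there is $\kappa>0$ such that the following statements hold.*

1. *There are sets (1) with arbitrarily large $f$ for which every product representation of $\operatorname{gph}\mathrm N_\Gamma$ has length at least $\kappa f^{\max\{1,\lfloor (n-1)/2\rfloor\}}$.*
2. *There are sets (1) with arbitrarily large $f$ and $0\in\Gamma$ for which $\mathrm N_\Gamma(0)$ is not a union of fewer than $\kappa f^{\max\{1,\lfloor n/2\rfloor-1\}}$ convex sets.*
3. *If $k:=n-2\lceil\sqrt n\rceil+1\ge1$, there are sets (1) with arbitrarily large $m$ for which every product representation of $\operatorname{gph}\mathrm N_\Gamma$ has length at least $\kappa(m/\log m)^k$.*

*The bounds in parts 1 and 3 also hold for $\operatorname{gph}\hat{\mathrm N}_\Gamma$.*

*Proof* The last sentence follows from the rest by taking closures of the products. For parts 1 and 3 we construct points $z^a$ and vectors $v^a$ such that

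$$v^{a'}\in\mathrm N_\Gamma(z^a)\iff a=a'.\tag{15}$$

No product contained in the graph can then contain two of the pairs $(z^a,v^a)$.

For part 1 with $n=2$ and part 2 with $n\le3$, take $q$ distinct hyperplanes through the origin, so that $f=q$. Choose on each hyperplane a point lying on no other, together with a nonzero normal. These pairs satisfy (15). Moreover, $\mathrm N_\Gamma(0)$ consists of $q$ distinct lines, and so it requires $q$ convex sets. We turn to the remaining cases.

*Part 1.* Let $k=\lfloor (n-1)/2\rfloor\ge1$ and $c=n-k\ge k+1$. Write $w=(w_0,\dots,w_{c-1})$. In (13) take

$$P_{ij}=\{x\in[0,q]^k\mid j-1\le x_i\le j\},\qquad K_{ij}=\{w\in\mathbb R^c\mid 2jw_0\le w_i\le(2j+1)w_0\}$$

for $i=1,\dots,k$ and $j=1,\dots,q$. Then $q\le f=O(q)$.

For $a\in\{1,\dots,q\}^k$ put $x_i^a=a_i-\frac12$ and

$$w^a=(1,\ 2a_1+\tfrac12,\dots,\ 2a_k+\tfrac12,\ 0,\dots,0).$$

By Lemma 2, the $q^k$ pairs $z^a=(x^a,0)$, $v^a=(0,w^a)$ satisfy (15).

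*Part 2.* Let $k=\lfloor n/2\rfloor-1\ge1$ and $c=n-k-1\ge k+1$. Use the same construction with $P_{ij}$ replaced by $\operatorname{con}(\{1\}\times P_{ij})\subset\mathbb R^{k+1}$. Again $q\le f=O(q)$. Lemma 2 gives $(0,w^a)\in\mathrm N_\Gamma(0)$ for every $a$.

Suppose that $a_i<a_i'$ for some $i$. The segment $[w^a,w^{a'}]$ has a nontrivial subsegment on which $2a_i+1<w_i<2a_i+2$. Only finitely many of its points lie on the boundaries of the cones, so we can choose a point $w$ on it that lies on none of them.

For this $i$, the point $w$ belongs to no $K_{ij}$. However, every point in the union of the first factors belongs to some first factor with this index $i$. By Lemma 2, $(0,w)\notin\mathrm N_\Gamma(0)$. Hence a convex subset of $\mathrm N_\Gamma(0)$ contains at most one of the $q^k$ vectors $(0,w^a)$.

*Part 3.* The cones will test the binary digits of the coordinates of $x$. A digit that changes often requires many polyhedra, so we arrange for it to be tested by cones with few inequalities.

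Put $h=\lceil\sqrt n\rceil-1$ and $c=2h+1$. Then $k=n-c\le h^2$, so we may index the coordinates of $x\in\mathbb R^k$ by the elements $(\alpha,\beta)$ of a set $D\subset\{1,\dots,h\}^2$. Identify $\mathbb R^c$, through coefficients, with the space of polynomials

$$y(t)=y_0+\sum_{\alpha=1}^h\big(y_\alpha t_\alpha+y'_\alpha t_\alpha^2\big),\qquad t\in\mathbb R^h.$$

Fix an integer $J\ge1$. For $a\in\{0,\dots,2^J-1\}^D$, write $a_{\alpha\beta}=\sum_{\ell=0}^{J-1}a_{\alpha\beta\ell}2^\ell$ in binary. Define $x^a$, $t^a$ and $w^a$ by

$$x^a_{\alpha\beta}=a_{\alpha\beta}+\tfrac12,\qquad t^a_\alpha=2^{-hJ-1}+\sum_{\beta:\,(\alpha,\beta)\in D}\ \sum_{\ell=0}^{J-1}a_{\alpha\beta\ell}\,2^{-(h\ell+\beta)},\qquad\langle w^a,y\rangle=-y(t^a).$$

The positions $h\ell+\beta$ are distinct elements of $\{1,\dots,hJ\}$, so $t^a_\alpha\in(0,1)$.

Fix $(\alpha,\beta)\in D$, $\ell\in\{0,\dots,J-1\}$ and $b\in\{0,1\}$. We construct a polyhedral cone $K=K_{\alpha\beta\ell b}$ such that $K^*$ is given by $O(2^\ell)$ inequalities and

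$$w^a\in\operatorname{int}K\ \text{ if }a_{\alpha\beta\ell}=b,\qquad w^a\notin K\ \text{ if }a_{\alpha\beta\ell}\ne b.\tag{16}$$

Put $d=h\ell+\beta$, $s=2^{\ell+2}$ and $\theta(t)=2^{d-1}t_\alpha+\frac14+\frac b2$. The fractional part of $2^{d-1}t^a_\alpha$ lies in $(0,\frac12)$ if $a_{\alpha\beta\ell}=0$, and in $(\frac12,1)$ otherwise. Hence $\operatorname{dist}(\theta(t^a),\mathbb Z)$ is greater than $\frac14$ if $a_{\alpha\beta\ell}=b$, and smaller than $\frac14$ otherwise. Also $0\le\theta(t^a)\le2^d\le s^h/2$.

Let $H$ map the $2h-2$ nonleading coefficients of $\psi_1,\dots,\psi_{h-1}$ linearly and bijectively onto the span of the monomials $t_{\alpha'},t_{\alpha'}^2$ with $\alpha'\ne\alpha$. For $\varepsilon>0$ define

$$E(\psi):=\psi_h\circ\theta-\tfrac1{16}+\varepsilon H(\psi_1,\dots,\psi_{h-1}).$$

This is an affine bijection of $\mathbb R^{2h}$ onto the hyperplane $\{y'_\alpha=4^{d-1}\}$, which misses the origin. Therefore $T:=\operatorname{con}E(Q(h,s))$ is a polyhedral cone given by $h(s+5)+1$ inequalities.

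By Lemma 3 and compactness of $Q(h,s)$,

$$\min_{y\in E(Q(h,s))}y(t^a)\ \longrightarrow\ \operatorname{dist}(\theta(t^a),\mathbb Z)^2-\tfrac1{16}\qquad\text{as }\varepsilon\to0.$$

There are finitely many $a$. So for small $\varepsilon$, this minimum is positive whenever $a_{\alpha\beta\ell}=b$ and negative otherwise. Thus $K:=T^*$ satisfies (16).

Now let $\Gamma$ be the union of the polyhedra

$$\{x\in\mathbb R^k\mid j2^\ell\le x_{\alpha\beta}\le(j+1)2^\ell\}\times K^*_{\alpha\beta\ell b},\qquad b=j\bmod2,$$

over $(\alpha,\beta)\in D$, $0\le\ell<J$ and $0\le j<2^{J-\ell}$. For each $(\alpha,\beta,\ell)$ there are $2^{J-\ell}$ polyhedra with $O(2^\ell)$ inequalities each. Hence $2^J\le m=O(J2^J)$, and so $m/\log m=O(2^J)$.

For each $(\alpha,\beta,\ell)$, all points near $x^a$ lie in exactly one of these slabs. Its index $j=\lfloor a_{\alpha\beta}/2^\ell\rfloor$ has parity $a_{\alpha\beta\ell}$. By (16) and Lemma 2, we have $(0,w^{a'})\in\mathrm N_\Gamma(x^a,0)$ exactly when all binary digits of $a$ and $a'$ agree. This gives $2^{Jk}$ pairs satisfying (15), as required. □

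Combining part 3 of Theorem 2 with part 3 of Theorem 3 gives the following.

**Corollary 2** *Let $e^*(n)$ be the infimum of the exponents $e$ such that $\operatorname{gph}\mathrm N_\Gamma$ has a product representation of length $O(m^e)$ for all sets (1) in $\mathbb R^n$. If $n\ge41$, then*

$$n-2\lceil\sqrt n\rceil+1\le e^*(n)\le n-2\lfloor\sqrt n\rfloor+1.$$

*In particular, $e^*(n)=(\sqrt n-1)^2$ for every perfect square $n\ge49$.*

## 5 Conclusion

Normal cones to a finite union of polyhedra can be computed from the affine hulls of the original faces, by listing on each of them either the primal or the dual index sets. In fixed dimension, this roughly halves the exponent of $f$ in the stratification formula. For the limiting normal cone the resulting order is optimal in the worst case, both for the graph and at a point.

Three gaps remain. The bounds for the Fréchet graph differ by a factor $f$ when $n\ge5$. Corollary 2 determines $e^*(n)$ exactly only for perfect squares $n\ge49$. Even in those dimensions, a power of $\log m$ separates the upper and lower bounds.

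## Appendix A: Auxiliary lemmas

**Lemma A1** *Consider a finite indexed family of affine functions on $\mathbb R^k$. Let $\iota_j$ be the number of its $j$-element subfamilies with linearly independent linear parts, with $\iota_0=1$.*

*(a) The family realizes at most $\sum_{j=0}^k2^j\iota_j$ sign vectors with entries in $\{-,0,+\}$.*

*(b) If $k\ge1$ and the functions are linear, it realizes at most $1+2\sum_{j=0}^{k-1}2^j\iota_j$ sign vectors.*

*Proof* For (a) we use induction on the number of functions. Adding a constant function changes neither side. Add a nonconstant function $g$. Each old sign class is convex, so it splits only if it meets $\{g=0\}$, and then into at most three classes. The count therefore grows by at most twice the number of sign vectors of the old family on $\{g=0\}$. A subfamily is independent on this hyperplane exactly when it is independent together with $g$. The induction hypothesis now gives (a).

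For (b), choose one point for each sign vector, and a nonzero linear function $g$ that vanishes at none of the nonzero chosen points. After positive scaling, these nonzero points lie in $\{g=1\}$ or $\{g=-1\}$. Apply (a) in both hyperplanes. □

**Lemma A2** (cf. [3, Theorem 1]) *Let polyhedra $P_1,\dots,P_R\subset\mathbb R^k$ be given by at most $p$ inequalities in total, where $p\ge R\ge1$ and $k\le n$. Then there are $O(p^{\lfloor k/2\rfloor}R^{\lceil k/2\rceil})$ distinct patterns $\{r\mid x\in P_r\}$. The same bound holds for polyhedral cones in $\mathbb R^{k+1}$.*

*Proof* We include the argument of [3, 13] in the form needed here. The statement for cones reduces to the first one as in Lemma A1(b), and the case $k=0$ is trivial.

Choose one point for each pattern. After all inequalities are relaxed slightly, these points keep their patterns and satisfy no inequality with equality. Add a simplex $P_0$ containing them in its interior. Perturb the data slightly so that any $k$ normals are independent and no $k+1$ bounding hyperplanes meet. Choose a vector $g$ outside the span of any $k-1$ normals.

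For a chosen pattern, let $Z$ be the union of the closures of those open cells of the hyperplane arrangement that lie in $P_0$ and have this pattern. Let $z$ minimize $\langle g,\cdot\rangle$ on $Z$. Call an inequality of $P_r$, $0\le r\le R$, relevant if $z\in P_r$ and the inequality is active at $z$.

Near $z$, the set $Z$ is a union of closed orthants determined by the relevant inequalities. If there were fewer than $k$ of them, $Z$ would contain a segment centered at $z$ on which $\langle g,\cdot\rangle$ is not constant. So there are exactly $k$, and at most $2^k$ patterns lead to the same $z$.

Write $g=\sum_{i=1}^k\lambda_ia_i$, where the $a_i$ are the relevant outer normals. All $\lambda_i$ are nonzero. Select $\lfloor k/2\rfloor$ indices so that the remaining $\lambda_i$ have a common sign. Intersect the selected hyperplanes with the polyhedra to which the remaining inequalities belong. On this intersection, $z$ is the unique minimizer or the unique maximizer of $\langle g,\cdot\rangle$. Hence there are at most $2(p+k+1)^{\lfloor k/2\rfloor}(R+1)^{\lceil k/2\rceil}$ possible points $z$. □
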